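\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\tube}{\mathcal{U}(\mathcal{M},\delta)}

\title{A short proof of the linear convergence of high-index\\ saddle dynamics to a critical manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-index saddle dynamics (HiSD) locates saddle points by following a reflected gradient.
Luo, Yin, Zhang and Zhang proved that its explicit Euler scheme converges linearly to a Morse--Bott manifold of degenerate saddle points.
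Their proof combines perturbation theorems for eigenvalues and invariant subspaces with the analysis of a nonlinear recursion.
We give a proof that needs none of these tools.
A dimension count and the Cauchy--Schwarz inequality show that, up to a quadratic remainder, the reflected gradient is a positive definite matrix applied to the displacement from the manifold.
The convergence theorem, with its original constants, follows at once.
The same estimate gives a convergence region independent of the step size, and it also yields the stability of the continuous dynamics.
\end{abstract}

\section{Introduction}
Saddle points govern the transitions between the stable states of an energy landscape.
The dimer method \cite{dimer} and gentlest ascent dynamics \cite{gad} find saddle points of index one by reversing the force along the direction of lowest curvature.
High-index saddle dynamics \cite{hisd} reverses it along $k$ directions, and is then called $k$-HiSD.

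Near a nondegenerate saddle point of index $k$, the reflection makes the Hessian positive definite.
Y.~Luo, Zheng, Cheng and Zhang \cite{discrete} used this fact to carry the classical local analysis of gradient descent \cite{nesterov} over to discrete HiSD.
Shi, Zhang, Zheng and Zhu \cite{stability} treated the continuous dynamics in a similar way.

Symmetry and over-parameterization, however, produce whole manifolds of critical points, on which the Hessian is singular.
For manifolds of minima, local convergence rates are studied in \cite{kassing,rebjock}.
For saddle points, one can modify HiSD so that it excludes the null directions \cite{nullspace} or factors out the symmetry \cite{symmetry}.
The unmodified method was analyzed by T.~Luo, Yin, L.~Zhang and S.~Zhang \cite{source}.
Their main theorem \cite[Section~3.3]{source} concerns an $m$-dimensional manifold of index-$s$ saddle points, an index $s\le k\le s+m$, and a step size $\beta\le 2/(L+\mu)$.
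It states that, within a tubular neighborhood, the distance $r_t$ from the $t$-th iterate to the manifold decreases monotonically and satisfies
\begin{equation}\label{eq:target}
r_t\le(1+\mu\beta)^{-t}\frac{\hat r r_0}{\hat r-r_0},
\qquad\text{provided that}\quad
r_0<\hat r:=\frac{2\mu^2\beta}{(5\mu\beta+4)M}.
\end{equation}
Here $\mu$, $L$ and $M$ are the spectral and Lipschitz constants of Assumption~\ref{ass}.

The proof in \cite{source} is the only one known to us.
It bounds the $m$ small eigenvalues of the Hessian by Weyl's inequality, and compares their eigenspace with the tangent space by a perturbation theorem of Davis--Kahan type.
It then splits the iteration matrix into three terms and estimates its action on two components of the error, which leads to
\begin{equation}\label{eq:old}
r_{t+1}\le(1-\mu\beta)r_t+\Bigl(\frac{2M}{\mu}+\frac{5M\beta}{2}\Bigr)r_t^2 .
\end{equation}
Finally, a lemma on quadratic recursions converts \eqref{eq:old} into \eqref{eq:target}.

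In this paper we replace the reflected Hessian by $\mu I$ on the eigenspace of the small eigenvalues, \emph{before} taking a step.
The resulting matrix is positive definite, as in the nondegenerate case.
One oblique decomposition of the error shows that the replacement costs only a quadratic term (Theorem~\ref{thm:key}).
This has the following consequences.
\begin{itemize}
\item The coefficient of $r_t^2$ in \eqref{eq:old} becomes $2M\beta$. For $r_0<\hat r$, each single step therefore contracts the distance by the factor $(1+\mu\beta)^{-1}$, and \eqref{eq:target} follows with no recursion to solve.
\item No matrix perturbation theorem is invoked, and the small eigenvalues are never estimated.
\item The iterates converge to a point of the manifold from the whole tubular neighborhood, whereas $\hat r\to0$ as $\beta\to0$.
\item The stability theorem of \cite{source} for continuous HiSD, proved there by a separate argument, follows from the same estimate.
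\end{itemize}
We retain from \cite{source} the idea of comparing each new iterate with the point of the manifold nearest to the previous one.
The Taylor expansion and the contraction bound for a positive definite matrix are as in \cite{discrete,nesterov}.

Section~\ref{sec:pre} recalls the setting.
Section~\ref{sec:analysis} contains the analysis, in which the proof of \eqref{eq:target} consists of Theorems~\ref{thm:key}, \ref{thm:step} and~\ref{thm:main}.
Section~\ref{sec:end} concludes, and Appendix~\ref{app} verifies the standard Taylor estimate.

\section{Preliminaries}\label{sec:pre}
\subsection{Critical manifolds}
Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.
Let $E\in C^2(\R^d,\R)$, and let $\M\subset\R^d$ be a closed, $C^2$-embedded submanifold of dimension $m<d$ on which $\nabla E=0$.
For $\theta\in\R^d$, let $\hat\theta$ be any point of $\M$ nearest to $\theta$, and let $T$ be the tangent space of $\M$ at $\hat\theta$.
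The only geometric facts we need are $\dim T=m$ and
\begin{equation}\label{eq:tangent}
\nabla^2E(\hat\theta)\,w=0,\qquad w^\top(\theta-\hat\theta)=0\qquad\text{for all }w\in T.
\end{equation}
To see \eqref{eq:tangent}, take a curve $\gamma$ in $\M$ with $\gamma(0)=\hat\theta$ and $\gamma'(0)=w$.
Then differentiate, at $0$, the function $\nabla E(\gamma)$, which vanishes identically, and the function $\|\theta-\gamma\|^2$, which is minimal there.

\subsection{The HiSD method and its discretization}
Orthonormal vectors $v_1,\dots,v_k$ define the orthogonal reflection
\begin{equation}\label{eq:A}
A=I-2\sum_{p=1}^k v_pv_p^\top .
\end{equation}
In continuous $k$-HiSD the position obeys
\begin{equation}\label{eq:flow}
\dot\theta(t)=-\beta A(t)\nabla E(\theta(t)),\qquad\beta>0,
\end{equation}
while the vectors $v_p(t)$ evolve continuously so as to track the lowest $k$ eigenvectors of the Hessian \cite{hisd}.
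The explicit Euler scheme is
\begin{equation}\label{eq:euler}
\theta^{(t+1)}=\theta^{(t)}-\beta_tA^{(t)}\nabla E(\theta^{(t)}),\qquad t=0,1,\dots,
\end{equation}
where $A^{(t)}$ is formed from the output $v_1^{(t)},\dots,v_k^{(t)}$ of an eigensolver.
As in \cite{source}, we make hypotheses on the directions themselves, so the way in which they are computed plays no role.

\section{Analysis of HiSD near a critical manifold}\label{sec:analysis}
A quadratic example shows the idea.
Let $\theta=(x,y,z)$ and $E=\frac12(\|z\|^2-\|y\|^2)$, so that $\M=\{y=0,\ z=0\}$, and let $A$ reverse the sign of $y$.
The matrix $A\nabla^2E=\operatorname{diag}(0,I,I)$ is singular, so $I-\beta A\nabla^2E$ is not a strict contraction.
But the error $\theta-\hat\theta=(0,y,z)$ has no $x$-component.
We may thus overwrite the zero block by $I$ without changing the action of the matrix on the error.
We shall see that in general this is possible up to second order.

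\subsection{Notations}
For $\theta\in\R^d$ we write
\[
e=\theta-\hat\theta,\qquad r=\|e\|=\operatorname{dist}(\theta,\M),\qquad H=\nabla^2E(\theta).
\]
Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $H$, with orthonormal eigenvectors $u_1,\dots,u_d$.
The orthogonal projection onto a subspace $V$ is denoted by $\PP_V$, and $\tube=\{\theta:\operatorname{dist}(\theta,\M)<\delta\}$.
We adopt the standing assumption of \cite{source}, except that we do not require $\hat\theta$ to be unique.

\begin{assumption}\label{ass}
There are an integer $0\le s\le d-m$ and constants $M,\delta>0$ and $L\ge\mu>0$, with $M\delta\le\mu/4$, such that for all $\theta,\theta'\in\tube$:
\begin{enumerate}
\item[(i)] $\|\nabla^2E(\theta)-\nabla^2E(\theta')\|\le M\|\theta-\theta'\|$;
\item[(ii)] $\lambda_1,\dots,\lambda_s\in[-L,-\mu]$ and $\lambda_{s+m+1},\dots,\lambda_d\in[\mu,L]$.
\end{enumerate}
\end{assumption}

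Put $U=\operatorname{span}\{u_{s+1},\dots,u_{s+m}\}$.
We call the reflection \eqref{eq:A} \emph{admissible at $\theta$} if
\[
s\le k\le s+m,\qquad v_p=u_p\quad(1\le p\le s),\qquad v_p\in U\quad(s<p\le k).
\]
This is exactly the condition on the directions in the main theorem of \cite{source}.

\begin{lemma}[Taylor remainder]\label{lem:taylor}
Under Assumption~\ref{ass}, $\|\nabla E(\theta)-He\|\le\frac12Mr^2$ for all $\theta\in\tube$.
\end{lemma}

\subsection{A positive definite model for the reflected gradient}
For $\theta\in\tube$, define the symmetric matrix
\[
B=\mu\,\PP_U+\sum_{p\le s\ \text{or}\ p>s+m}|\lambda_p|\,u_pu_p^\top .
\]
By Assumption~\ref{ass}(ii), all its eigenvalues lie in $[\mu,L]$.

\begin{theorem}[pointwise estimate]\label{thm:key}
Under Assumption~\ref{ass}, if $\theta\in\tube$ and $A$ is admissible at $\theta$, then
\begin{equation}\label{eq:key}
\|A\nabla E(\theta)-Be\|\le 2Mr^2 .
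\end{equation}
\end{theorem}

\begin{proof}
Let $\varepsilon=Mr/\mu\le1/4$.
For every $w\in T$, Assumption~\ref{ass} and \eqref{eq:tangent} give
\begin{equation}\label{eq:residual}
\mu\|\PP_{U^\perp}w\|\le\|Hw\|=\|(H-\nabla^2E(\hat\theta))w\|\le\mu\varepsilon\|w\| .
\end{equation}
Hence $T\cap U^\perp=\{0\}$.
These two spaces have dimensions $m$ and $d-m$, so we can write
\[
e=w+f,\qquad w\in T,\quad f\in U^\perp .
\]
Since $w\perp e$, inequality \eqref{eq:residual} yields
\[
\|w\|^2=-w^\top f=-(\PP_{U^\perp}w)^\top f\le\varepsilon\|w\|\|f\|,
\]
so $\|w\|\le\varepsilon\|f\|$.
Also $\|f\|^2=r^2+\|w\|^2\le r^2+\frac1{16}\|f\|^2$.
Thus $\|f\|\le\frac65r$ and $\|w\|\le\frac65\varepsilon r$.

The matrix $AH$ preserves $U$ and $U^\perp$, and it agrees with $B$ on $U^\perp$.
Therefore $AH-B=\PP_U(AH-\mu I)$, and this matrix annihilates $f$.
Using \eqref{eq:residual} once more, we obtain
\[
\|(AH-B)e\|=\|\PP_U(AH-\mu I)w\|\le\|Hw\|+\mu\|w\|\le\tfrac54\mu\cdot\tfrac65\varepsilon r=\tfrac32Mr^2 .
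\]
Adding the bound $\|A(\nabla E(\theta)-He)\|\le\frac12Mr^2$ from Lemma~\ref{lem:taylor} gives \eqref{eq:key}.
\end{proof}

\begin{remark}
In \cite{source} the error is split along $U\oplus U^\perp$.
This requires information about $H$ on $U$ and about the position of $U$, which perturbation theory supplies.
We split it along $T\oplus U^\perp$, where Assumption~\ref{ass} controls $H$ on each summand directly.
Inequality \eqref{eq:residual} is the familiar residual bound for an approximate null vector, which also underlies the theorems of Davis and Kahan \cite{dk}.
\end{remark}

\subsection{Convergence of the continuous dynamics}
This subsection is not needed for the main theorem.
Following the treatment of isolated saddle points in \cite{stability}, we use the distance $r(t)=\operatorname{dist}(\theta(t),\M)$ as a Lyapunov function and regard the error in the directions as a perturbation.

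\begin{theorem}[exponential stability]\label{thm:flow}
Under Assumption~\ref{ass}, let $0\le\alpha<\mu/(6L)$ and $\eta=\mu/2-3L\alpha$.
Let $\theta(t)$, $t\ge0$, solve \eqref{eq:flow} with $\theta(0)\in\tube$.
Suppose that, whenever $\theta(t)\in\tube$, some reflection $A$ admissible at $\theta(t)$ satisfies $\|A(t)-A\|\le2\alpha$.
Then $r(t)\le r(0)\exp(-\beta\eta t)$ for all $t\ge0$, and $\theta(t)$ converges to a point of $\M$.
\end{theorem}

\begin{proof}
In $\tube$ we have $2Mr\le\mu/2$, so \eqref{eq:key} gives $\|\nabla E(\theta)\|\le\frac32Lr$, and then
\begin{equation}\label{eq:inexact}
\|A(t)\nabla E(\theta)-Be\|\le\tfrac12\mu r+3L\alpha r=(\mu-\eta)r .
\end{equation}
As $e^\top Be\ge\mu r^2$, it follows that $e^\top\dot\theta\le-\beta\eta r^2$.
The function $r(t)^2$ is locally Lipschitz, and $r(t+h)^2\le\|\theta(t+h)-\hat\theta(t)\|^2$ with equality at $h=0$.
Hence
\[
\frac{\mathrm d}{\mathrm dt}r^2\le2e^\top\dot\theta\le-2\beta\eta r^2
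\]
for almost every $t$ before the first exit from $\tube$.
This proves the stated bound up to that time, and since $r(0)<\delta$, no exit occurs.
Finally, $\|\dot\theta\|\le\frac32\beta Lr$ is integrable on $[0,\infty)$.
So $\theta(t)$ has a limit, which lies in the closed set $\M$.
\end{proof}

The corresponding theorem in \cite[Section~3.2]{source} requires the stronger condition $\alpha<3\mu^2/(64L^2)$, and assumes that the trajectory stays in $\tube$.

\subsection{Convergence of the discrete algorithm}
For the scheme \eqref{eq:euler}, let $r_t=\operatorname{dist}(\theta^{(t)},\M)$.

\begin{theorem}[one-step contraction]\label{thm:step}
Under Assumption~\ref{ass}, let $\theta^{(t)}\in\tube$, let $A^{(t)}$ be admissible at $\theta^{(t)}$, and let $0<\beta_t\le2/(L+\mu)$. Then
\begin{equation}\label{eq:step}
r_{t+1}\le\|\theta^{(t+1)}-\hat\theta^{(t)}\|\le(1-\mu\beta_t+2M\beta_tr_t)\,r_t .
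\end{equation}
\end{theorem}

\begin{proof}
The first inequality holds because $\hat\theta^{(t)}\in\M$.
With $e$ and $B$ taken at $\theta^{(t)}$,
\[
\theta^{(t+1)}-\hat\theta^{(t)}=(I-\beta_tB)e-\beta_t\bigl(A^{(t)}\nabla E(\theta^{(t)})-Be\bigr).
\]
The spectrum of $B$ lies in $[\mu,L]$ and $L\beta_t-1\le1-\mu\beta_t$, so $\|I-\beta_tB\|\le1-\mu\beta_t$.
Now apply \eqref{eq:key}.
\end{proof}

We can now prove the main theorem.
Part (a) contains the monotonicity asserted in \cite{source}, and part (b) contains the rate \eqref{eq:target}.

\begin{theorem}[linear convergence]\label{thm:main}
Under Assumption~\ref{ass}, let $s\le k\le s+m$ and $\theta^{(0)}\in\tube$.
Run the $k$-HiSD scheme \eqref{eq:euler} with admissible reflections and a fixed step size $\beta_t\equiv\beta\in(0,2/(L+\mu)]$.
\begin{enumerate}
\item[(a)] For all $t\ge0$ we have $r_{t+1}\le(1-\mu\beta/2)\,r_t$. In particular, $r_t$ decreases monotonically to $0$. The iterates $\theta^{(t)}$ converge to a point of $\M$.
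\item[(b)] If $r_0<\hat r=2\mu^2\beta/((5\mu\beta+4)M)$, then $r_{t+1}\le r_t/(1+\mu\beta)$ for all $t\ge0$, and hence
\[
r_t\le(1+\mu\beta)^{-t}r_0\le(1+\mu\beta)^{-t}\frac{\hat r r_0}{\hat r-r_0}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $q=\mu\beta\in(0,1]$.

(a) If $r_t<\delta$, then $2M\beta r_t\le q/2$, so \eqref{eq:step} gives $r_{t+1}\le(1-q/2)r_t<\delta$.
By induction this holds for all $t$.
By \eqref{eq:step} we also have $\|\theta^{(t+1)}-\theta^{(t)}\|\le2r_t$, which is summable.
The iterates therefore converge, and their limit lies in the closed set $\M$.

(b) By (a), $r_t\le r_0<\hat r$. The factor in \eqref{eq:step} is thus at most
\[
1-q+2M\beta\hat r=1-q+\frac{4q^2}{4+5q}\le1-q+\frac{q^2}{1+q}=\frac1{1+q}.\qedhere
\]
\end{proof}

\begin{remark}
Inexact directions require no further work.
Let $\alpha$ and $\eta$ be as in Theorem~\ref{thm:flow}, and suppose only that each $A^{(t)}$ is within $2\alpha$ of an admissible reflection.
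Using \eqref{eq:inexact} instead of \eqref{eq:key} in the proof of Theorem~\ref{thm:step} gives $r_{t+1}\le(1-\eta\beta_t)r_t$ throughout $\tube$.
\end{remark}

\section{Concluding remarks}\label{sec:end}
Near a Morse--Bott manifold, a step of HiSD agrees, up to an error $2M\beta r^2$, with a gradient step for a strongly convex quadratic centered at the nearest critical point.
This holds for every index between $s$ and $s+m$, and it gives the linear convergence theorem of \cite{source} with a smaller prefactor and without the loss of convergence region at small step sizes.
We have not revisited the gradient alignment theorem of \cite{source}, which is a separate result under additional hypotheses.
Since \eqref{eq:key} does not refer to a time discretization, it may also be useful for the momentum variants of HiSD.

\appendix
\section{Proof of the lemma}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
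Every point of the segment from $\hat\theta$ to $\theta$ is within $r<\delta$ of $\hat\theta\in\M$, so the segment lies in $\tube$.
Since $\nabla E(\hat\theta)=0$, Assumption~\ref{ass}(i) gives
\[
\|\nabla E(\theta)-He\|
=\Bigl\|\int_0^1\bigl(\nabla^2E(\hat\theta+\tau e)-H\bigr)e\,\mathrm d\tau\Bigr\|
\le\int_0^1M(1-\tau)r^2\,\mathrm d\tau=\tfrac12Mr^2.\qedhere
\]
\end{proof}

\end{document}
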